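# Population-Based Optimality in Private Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dick, Kulesza, Sun and Suresh judge a private estimator against a benchmark that knows the dataset and is tested on its worst large subset. We ask what happens when the benchmark instead knows the *population* and is tested on a random sample. For every property that is monotone under stochastic dominance, and every population, we determine the optimal $\varepsilon$-private error up to a universal constant. It is the expected change in the property when about $1/\varepsilon^2$ extreme records are redrawn, and an algorithm with $O(n)$ evaluations of the property attains it. For quantiles and other trimmed properties, one algorithm matches this benchmark on all populations at once, up to a constant factor and an unavoidable exponentially small term. Their subset-based risk is therefore a lower bound for every population. For the mean, the best possible ratio is $\tilde\Theta(\varepsilon^{-1/2})$.

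## 1 Introduction

No private algorithm is the best one on every dataset, because it would have to compete with algorithms that have the answer built in. Definitions of instance optimality therefore handicap the competitor. In the definition of Dick et al. (2023), it must stay accurate when any $1/\varepsilon$ records are deleted. The resulting lower bound says that each algorithm errs on *some* dataset near ours. That dataset may be one that essentially never occurs.

Is the subset-based risk also a barrier on the data that do occur? To find out, we draw the dataset from a population $P$, reveal $P$ to the competitor, and measure its average error. No handicap is needed, since knowing $P$ does not reveal the sample.

For example, suppose that a clinic publishes its yearly rate of a rare condition with $\varepsilon=0.01$, and that it sees about 100 cases a year. Deleting 100 records can erase nearly all of them, so the subset-based risk is of the order of 100 cases. Announcing the long-run rate is off by only about 10. One might expect similar savings for the clinic's median waiting time. We show that there are none, whatever the distribution of waiting times.

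Both facts reflect a second scale. The subset benchmark *deletes* $1/\varepsilon$ extreme records, while the population benchmark *redraws* $1/\varepsilon^2$ of them. We first treat trimmed properties, for which the two operations have the same effect. We then solve the problem for all monotone properties and apply the solution to means.

## 2 Problem formulation

Datasets are finite multisets in $[-R,R]$, and neighbors differ by adding or removing one record. An algorithm is $\varepsilon$-DP if the probability of every output event changes by a factor of at most $e^\varepsilon$ between neighbors. As in Dick et al., $k=1/\varepsilon$ is a positive integer.

A *property* is a Borel map $\theta$ from datasets to $[-R,R]$. It is *monotone* if $\theta(D')\ge\theta(D)$ whenever the empirical CDF of $D'$ is everywhere at most that of $D$. Means, quantiles and $\ell_p$ minimizers are examples. Let $L_k$ and $U_k$ be the $k$ lowest and $k$ highest records of $D$, where $|D|>k$, and put
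$$\omega_k(D)=\theta(D\setminus L_k)-\theta(D\setminus U_k).$$
For monotone $\theta$ and absolute loss, the subset-based risk $R(D,\varepsilon)$ lies between $\omega_k(D)/(2e^2)$ and $\omega_k(D)$. The lower bound is Lemma 3 of Dick et al., and a constant algorithm gives the upper bound. We work with $\omega_k$.

**Definition 1.** Fix a sample size $n$. The error of $A$ on a population $P$, and the *population-based risk*, are
$$\operatorname{err}(A,P)=\mathbb E_{D\sim P^n}|A(D)-\theta(D)|,\qquad B(P,\varepsilon)=\inf_{A\ \varepsilon\text{-DP}}\operatorname{err}(A,P).$$
An $\varepsilon$-DP algorithm is *$(\alpha,\beta)$-population-optimal* if $\operatorname{err}(A,P)\le\alpha B(P,\varepsilon)+\beta$ for all $P$.

*Remark.* Privacy is required on all datasets, and the algorithm has the same budget as the benchmark. The target is the sample value $\theta(D)$, so $B$ measures only the cost of privacy.

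**Notation.** The letters $c,C$ denote positive universal constants, which we have not optimized and which can be extreme. Let $Q$ be the quantile function of $P$. We identify $z\in[0,1]^n$ with the dataset $\{Q(z_i)\}$, so a uniform $x\in[0,1]^n$ is a sample from $P$. Write $N_z(t)=\#\{i:z_i\le t\}$.

### 2.1 Our Contributions

**A formula for every monotone property.** Theorem 2 determines $B(P,\varepsilon)$ up to a constant and gives an explicit algorithm attaining it. It has no additive term, no logarithmic factor, and no smoothness assumption on $\theta$ or $P$.

**The price of not knowing the population.** For trimmed properties the price is a constant factor and an exponentially small term (Theorem 1). Trimming on the order of $1/\varepsilon^2$ records is necessary for this (Proposition 1). For the mean the price is polynomial in $1/\varepsilon$ (Theorem 3).

| Properties | Algorithm uses $P$ | Ratio to $B(P,\varepsilon)$ | Additive term |
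|---|---|---|---|
| All monotone | Yes | $O(1)$ | None |
| Monotone, $\gamma$-trimmed | No | $O(1)$ | $O(Re^{-c\varepsilon^2\gamma n})$ |
| Mean | No | $\tilde\Theta(\varepsilon^{-1/2})$ | Any $\beta\in(0,R/(400\varepsilon n)]$ |

### 2.2 Related Work

**Benchmarks defined by neighborhoods.** Asi and Duchi (2020), Huang et al. (2021) and Dick et al. (2023) take a worst case over nearby datasets. For Lipschitz monotone properties, Dick et al. match the subset-based risk after multiplying $\varepsilon$ by a logarithm. Deletion-based guarantees are also known for insertion-monotone functions (Fang et al., 2022), arbitrary real functions (Linder et al., 2025) and vector-valued functions (Afzali et al., 2026). Chaudhuri and Hsu (2012), McMillan et al. (2022) and Feldman et al. (2024) take a worst case over nearby populations. Such lower bounds do not apply to an algorithm tuned to one population.

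**Benchmarks defined by priors.** The closest result in spirit is that of Ghosh et al. (2012). For a single count, the geometric mechanism is optimal for every prior after prior-dependent post-processing. Brenner and Nissim (2010) showed that this exact optimality already fails for sums. Restricting to i.i.d. priors and allowing a constant factor lets us treat nonlinear statistics. Chen et al. (2026) study private Bayesian estimation in specific Gaussian models, with a prior on the parameter.

**Techniques.** Our release step uses the heavy-tailed smooth-sensitivity noise of Nissim et al. (2007). It is applied to a sequence of shifted values like those in inverse sensitivity mechanisms. Our lower bound uses the near-independence of a private output from $O(1/\varepsilon^2)$ independent records, an idea from Dwork et al. (2015). The analysis in Section 4 is a congestion argument in the style of Jerrum and Sinclair (1989).

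## 3 Population-Optimal Trimmed Properties

A property is *$\gamma$-trimmed* if, on datasets of each size $s$, it does not depend on the $\lfloor\gamma s\rfloor$ lowest and $\lfloor\gamma s\rfloor$ highest order statistics. Examples include quantiles and trimmed or Winsorized means.

**Theorem 1.** *Let $\theta$ be monotone and $\gamma$-trimmed, and let $n>k$. Algorithm 2, denoted $A$, is $\varepsilon$-DP. For every $P$, any two quantities $X,Y$ among*
$$\operatorname{err}(A,P),\qquad B(P,\varepsilon),\qquad \mathbb E_{D\sim P^n}\,\omega_k(D)$$
*satisfy $X\le CY+CRe^{-c\varepsilon^2\gamma n}$.*

The additive term is necessary, up to the constant in the exponent.

**Proposition 1.** *Let $\alpha\ge1$, $\varepsilon\le1/192$ and $96\ln(16\alpha)\le M\le n/2$. Let $\theta$ be the quantile that returns the $M$th largest of $n$ records. Every $(\alpha,\beta)$-population-optimal algorithm has $\alpha\beta\ge Re^{-480\varepsilon^2M}/256$.*

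The proofs for this section are in Appendix A.

### 3.1 Private Ladders

A *ladder* assigns to each dataset a nondecreasing sequence $(\theta_j(D))_{j\in\mathbb Z}$ in $[-R,R]$, such that $\theta_j(D')\le\theta_{j+1}(D)$ for all neighbors $D,D'$. Let $w_j\propto e^{-\varepsilon|j|/8}$ be a probability distribution on $\mathbb Z$.

> **Algorithm 1: Ladder release**
> 1. Compute $f=\sum_jw_j\theta_j(D)$ and $S=\sum_jw_j|\theta_j(D)-\theta_0(D)|$.
> 2. Output $f+SZ$, where $Z$ has density $(1+|z|)^{-3}$.

**Lemma 1.** *Algorithm 1 is $\varepsilon$-DP. The expected distance of its output from any $y\in\mathbb R$ is at most $2\sum_jw_j|\theta_j(D)-y|$.*

### 3.2 Trimmed Estimation

> **Algorithm 2: Estimation without the population**
> 1. Sort $D$ as $y_1\le\dots\le y_s$, treating the empty dataset as $\{0\}$. Set $y_i=-R$ for $i<1$ and $y_i=R$ for $i>s$.
> 2. Run Algorithm 1 on $\theta_j(D)=\theta(\{y_{1+j},\dots,y_{s+j}\})$.

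The algorithm needs neither $P$ nor $\gamma$. The ladder is constant for $j\ge s$ and for $j\le-s$, so $2s+1$ evaluations of $\theta$ suffice.

### 3.3 Intuition

Fix the central records. A trimmed property sees the remaining records only through the number that fall in the upper tail rather than the lower one. This number is binomial, whatever $P$ is. Deleting extreme records and climbing the ladder both amount to shifting it. A private algorithm cannot resolve it to better than $1/\varepsilon$. Knowing $P$ helps only when its standard deviation is below $1/\varepsilon$, that is, when the tails hold fewer than about $1/\varepsilon^2$ records.

## 4 Optimal algorithm for monotone properties

We now drop the trimming assumption. Put
$$\eta=\varepsilon/10^4,\qquad m=\eta^{-2},\qquad p=\min(m/n,\,1/2).$$
Call $[0,p]$ and $(1-p,1]$ the *tails*, and the rest of $[0,1]$ the *center*.

**Definition 2.** Let $x$ be uniform on $[0,1]^n$. Obtain $x^\sharp$ by replacing each coordinate that lies in a tail with a fresh uniform draw from the union of the two tails. The *resampling risk* is
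$$T(P,\varepsilon)=\mathbb E|\theta(x)-\theta(x^\sharp)|.$$

**Theorem 2.** *Let $\theta$ be monotone. For all $P$, $n$ and $\varepsilon$, Algorithm 3, denoted $A_P$, is $\varepsilon$-DP and*
$$c\,T(P,\varepsilon)\le B(P,\varepsilon)\le\operatorname{err}(A_P,P)\le C\,T(P,\varepsilon).$$

The lower bound does not need monotonicity.

**Lemma 2.** *For every property, $T(P,\varepsilon)\le C\,B(P,\varepsilon)$.*

The upper bound does need it. For continuous $P$, the parity of the number of central records has $T=0$.

To state the algorithm, let $r(t)=\min(t,1-t)$ and $G_\pm(t)=\lfloor nt\pm2\eta n\,r(t)\rfloor$. Both $G_+$ and $G_-$ are nondecreasing.

> **Algorithm 3: Estimation with the population**
> 1. If $n\le2m$, output $\theta$ of a fresh sample from $P^n$ and stop.
> 2. Give each record $y$ a uniform label between $P([-R,y))$ and $P([-R,y])$. Let $N(t)$ count the labels that are at most $t$.
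> 3. Draw $n$ uniform points from the lower tail and $n$ from the upper tail, as two lists.
> 4. For $j\in\mathbb Z$ and $t\in[p,1-p]$, let $N^j(t)=\operatorname{clip}\big(N(t)-j,\,[G_-(t),G_+(t)]\big)$.
> 5. Let $x^j$ consist of the first $N^j(p)$ points of the lower list, the jump locations of $N^j$ with multiplicity, and the first $n-N^j(1-p)$ points of the upper list.
> 6. Run Algorithm 1 on $\theta_j=\theta(x^j)$.

On $n$ records, the algorithm evaluates $\theta$ at most $2n+1$ times. It differs from Algorithm 2 in two ways.

**Redrawing the tails.** A private algorithm can learn little about the extreme records, so we replace them with simulated ones.

**Clipping the CDF.** Suppose that $\theta$ changes only on very unlikely datasets, so that $T$ is tiny. An unclipped ladder would reach those datasets with far more weight than they have under $P^n$. The band $[G_-,G_+]$ keeps the ladder where one step changes the likelihood of each count $N(t)$ by a factor $e^{O(\eta)}$. The difficulty is that clipping introduces its own error. We must bound that error by $T$, which can be much smaller than the probability of leaving the band.

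**Lemma 3.** *If $n>2m$ and $D\sim P^n$, then $\mathbb E|\theta_j-\theta(D)|\le Ce^{\varepsilon|j|/16}\,T(P,\varepsilon)$ for all $j\in\mathbb Z$.*

Lemmas 2 and 3 are proved in Appendix B.

*Proof of Theorem 2.* If $n\le2m$, the algorithm ignores the data and its error equals $T$. Otherwise fix the labels and the two lists. Lowering the function $N^j$ raises $x^j$ in the dominance order, and adding or removing a record changes each $N(t)$ by at most one. Hence $(\theta_j)$ is a ladder, and Lemma 1 gives privacy. By Lemmas 1 and 3, the error is at most $CT\sum_jw_je^{\varepsilon|j|/16}=O(T)$. Lemma 2 gives the lower bound. ∎

## 5 Implications for private mean estimation

**Theorem 3.** *Let $\theta$ be the mean.*

1. *For every $P$ and every integer $1\le\kappa\le\min(m,n/2)$, we have $\mathbb E\,\omega_\kappa(D)\le C\sqrt\kappa\,B(P,\varepsilon)$.*
2. *If $8\le k\le n/2$, every $(\alpha,\beta)$-population-optimal algorithm with $\beta\le R/(400\varepsilon n)$ has $\alpha\ge1/(140\sqrt\varepsilon)$.*

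The proof is in Appendix C.

Theorem 1 of Dick et al. gives a $3\varepsilon$-DP mean estimator with error $O(R(D,\varepsilon)\ln(R\varepsilon/\nu)+\nu/\varepsilon)$, for a resolution $\nu>0$ of our choice. Run it with $\varepsilon/3$, and take $\kappa=3k$ in part 1, assuming $n\ge6k$. The result is population-optimal with $\alpha=\tilde O(\varepsilon^{-1/2})$, where the tilde hides a logarithm of $R/\beta$. By part 2, their algorithm has the best possible ratio up to that logarithm.

For other properties the two benchmarks can be much further apart. Let $\theta$ be the maximum, and let each record equal $R$ with probability $k/(2n)$ and $0$ otherwise. The constant output $R$ shows that $B\le Re^{-k/2}$. But $\omega_k(D)=R$ whenever between $1$ and $k$ records equal $R$, so $\mathbb E\,\omega_k\ge R(1/2-e^{-k/2})$.

## 6 Conclusion

On a known population, privacy costs a monotone property as much as redrawing about $1/\varepsilon^2$ extreme records. When the property ignores many more records than that, the cost agrees with the subset-based risk and can be attained without knowing the population. Our results concern real-valued data and absolute loss. We do not know whether a public sample of size $n$ can replace $P$ in Theorem 2.

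## A Proofs for Section 3

We use two facts throughout. First,
$$|y-y'|=\int\big|\mathbf 1\{y>v\}-\mathbf 1\{y'>v\}\big|\,dv,$$
so errors can be bounded one threshold $v$ at a time. Second, let $A$ be $\varepsilon$-DP and write $\mathcal E(D)=\mathbb E|A(D)-\theta(D)|$. If $D'$ is obtained from $D$ by replacing $s$ records, group privacy and the triangle inequality give
$$|\theta(D)-\theta(D')|\le\mathcal E(D)+e^{2\varepsilon s}\mathcal E(D').\tag{1}$$

### A.1 Proof of Lemma 1

Let $a=\varepsilon/8$, let $J\sim w$, and put $\psi_v=\Pr[\theta_J>v]$. Since $\theta_0$ is a median of $\theta_J$,
$$f=-R+\int_{-R}^R\psi_v\,dv,\qquad S=\int_{-R}^R\min(\psi_v,1-\psi_v)\,dv.$$
By the ladder property and $w_{j\pm1}\le e^aw_j$, both $\psi_v$ and $1-\psi_v$ change by a factor of at most $e^a$ between neighbors. Using primes for the neighbor, we get $e^{-a}S\le S'\le e^aS$ and $|f'-f|\le(e^a-1)S$.

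If $S=0$, the two outputs coincide. Otherwise the output density at $u$ is $S^2/(S+|u-f|)^3$, and
$$S'+|u-f'|\le(2e^a-1)S+|u-f|\le e^{2a}(S+|u-f|).$$
The ratio of the densities is thus at most $e^{2a}e^{6a}=e^\varepsilon$. Finally, $\mathbb E|Z|=1$, and both $|f-y|$ and $S$ are at most $\mathbb E|\theta_J-y|$. ∎

### A.2 Proof of Theorem 1

*Privacy.* Suppose that $F$ of the $s\ge1$ records are at most $v\in[-R,R)$. The $j$th shifted dataset has CDF $(F-j)/s$ at $v$, clipped to $[0,1]$. Adding a record replaces $s$ by $s+1$ and $F$ by some $F'\in\{F,F+1\}$. After clipping each term,
$$\frac{F-j-1}{s}\le\frac{F'-j}{s+1}\le\frac{F-j+1}{s}.$$
Monotonicity gives the ladder property. It also holds between $\{0\}$ and any singleton, which covers the empty dataset. Lemma 1 applies.

*Reduction to a binomial.* All three quantities are at most $4R$, so we may assume $\varepsilon^2\gamma n\ge8000$. In this proof only, the tails are $[0,\gamma/4]$ and $(1-\gamma/4,1]$. The number $K$ of tail coordinates lies in $[\gamma n/4,3\gamma n/4]$, except with probability $2e^{-c\gamma n}$.

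Condition on such a $K$ and on the central records. The number $H$ of upper-tail coordinates has law $\pi=\operatorname{Bin}(K,1/2)$. Put $\zeta=\varepsilon/1000$, so that $k\le\zeta K/2$. Within distance $2\zeta K$ of $K/2$, consecutive values of $\pi$ differ by a factor of at most $e^{9\zeta}$.

Let $\Gamma(h)$ be the value of $\theta$ on the central records together with $h$ copies of $R$ and $K-h$ copies of $-R$. Define $\Gamma'$ in the same way with $K-k$ in place of $K$. Both are nondecreasing. By trimming, whenever the arguments are in range,
$$\theta_j(D)=\Gamma(H+j),\qquad\omega_k(D)=\Gamma'(H)-\Gamma'(H-k).$$
Let $h_v$ be the least $h$ with $\Gamma(h)>v$. Call $v$ *near* if $h_v$ exists and $|h_v-K/2|\le\zeta K$. Set
$$I=\int_{v\text{ near}}\pi(h_v)\,dv.$$
We compare all three conditional quantities with $kI$.

*Upper bounds.* Let $|j|\le\zeta K/2$. Except with probability $2e^{-\zeta^2K/2}$, we have $|H-K/2|\le\zeta K/2$. In that case every threshold separating $\Gamma(H)$ from $\Gamma(H+j)$ is near. A near threshold separates them for $|j|$ values of $H$, all within $|j|$ of $h_v$. Therefore
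$$\mathbb E|\theta_j-\theta(D)|\le|j|e^{9\zeta|j|}I+4Re^{-\zeta^2K/2}.$$
The remaining $j$ have total weight at most $2e^{-\varepsilon\zeta K/16}$. Since $9\zeta<\varepsilon/16$, Lemma 1 bounds the error of $A$ by $CkI+CRe^{-c\varepsilon^2K}$. The same bound holds for $\mathbb E\,\omega_k$, because $\omega_k\le\theta_k-\theta_{-k}$.

*Lower bounds.* Fix a near $v$. Every $h$ within $k$ of $h_v$ has $\pi(h)\ge\pi(h_v)/2$.

For any $\varepsilon$-DP algorithm, let $\psi(h)$ be the probability that its output exceeds $v$ given $H=h$. Replacing $k$ records shows that $\psi(h+k)\le e^2\psi(h)$. For each of the $k$ values $h_v-k\le h<h_v$, the error probabilities at $h$ and $h+k$ therefore sum to
$$\psi(h)+1-\psi(h+k)\ge e^{-2}.$$
Integrating over $v$, the conditional error is at least $kI/(2e^2)$.

Monotonicity gives $\Gamma'(h-k)\le\Gamma(h)\le\Gamma'(h)$. So the least $h'$ with $\Gamma'(h')>v$ lies in $[h_v-k,h_v]$. For $h'\le H<h'+k$ we have $\Gamma'(H-k)\le v<\Gamma'(H)$. Hence $\mathbb E\,\omega_k\ge kI/2$.

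Averaging over the conditioning and using $B\le\operatorname{err}(A,P)$ completes the proof. ∎

### A.3 Proof of Proposition 1

Put $\Delta=48\varepsilon M+\sqrt{6M\ln(16\alpha)}$, which is at most $M/2$. Let $P_\pm$ put mass $(M\pm\Delta)/n$ on $R$ and the rest on $0$. By Chernoff's bounds, $\theta=R$ under $P_+$ and $\theta=0$ under $P_-$, each except with probability
$$e^{-\Delta^2/(3M)}\le e^{-8\varepsilon\Delta}/(16\alpha).$$
Constant algorithms thus give $\alpha B(P_\pm,\varepsilon)\le Re^{-8\varepsilon\Delta}/16$.

Couple the two samples so that they differ in $2\Delta$ records on average. With probability at least $1/4$, they differ in at most $4\Delta$ records and have different values of $\theta$. By (1), the errors on $P_+$ and $P_-$ sum to at least $Re^{-8\varepsilon\Delta}/4$. Hence $\beta\ge Re^{-8\varepsilon\Delta}/16$. The AM–GM inequality gives $8\varepsilon\Delta\le480\varepsilon^2M+\ln(16\alpha)$. ∎

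## B Proofs for monotone properties

Write $T=T(P,\varepsilon)$. Let $K$ be the number of tail coordinates of $x$, and let $\pi_\ell=\Pr[K=\ell]$. If $n>2m$, then $K\sim\operatorname{Bin}(n,2m/n)$. Thus $\pi_{\ell-1}\le\pi_\ell/2$ for $\ell\le m$, and $\pi_{\ell+1}\le\pi_\ell/2$ for $\ell\ge4m$. Consequently
$$\Pr[K<\ell]\le\pi_\ell\quad(\ell\le m),\qquad\Pr[K>\ell]\le\pi_\ell\quad(\ell\ge4m).\tag{2}$$

Take independent uniform points $y_i,y_i'$ from the union of the tails and $u_i$ from the center. Let $V_\ell=(y_1,\dots,y_\ell,u_{\ell+1},\dots,u_n)$, and define $V_\ell'$ using $y'$ in place of $y$. Set
$$\rho_\ell=\mathbb E|\theta(V_\ell)-\theta(V'_\ell)|,\qquad s_\ell=\mathbb E|\theta(V_{\ell-1})-\theta(V_\ell)|.$$
Then $T=\sum_\ell\pi_\ell\rho_\ell$.

### B.1 Proof of Lemma 2

Let $A$ be $\varepsilon$-DP and put $\mathcal E_\ell=\mathbb E\,\mathcal E(V_\ell)$, so that $\operatorname{err}(A,P)=\sum\pi_\ell\mathcal E_\ell$. We first show that
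$$\rho_\ell\le10e^{\ell\varepsilon^2}\mathcal E_\ell.\tag{3}$$

Fix the $u_i$ and a threshold $v$. View $b=\mathbf 1\{\theta>v\}$ and $\psi=\Pr[A>v]$ as functions of $y_1,\dots,y_\ell$, and let $d=\mathbb E|\psi-b|$. Complementing both if necessary, assume that $q=\mathbb Eb\le1/2$.

We claim that $\mathbb E\psi\le4e^{\ell\varepsilon^2}d$. This is trivial if $\psi\equiv0$. Otherwise $\ln\psi$ changes by at most $2\varepsilon$ in each coordinate. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb Ee^{\pm(\ln\psi-\mathbb E\ln\psi)}\le e^{\ell\varepsilon^2/2},$$
so $\mathbb E\psi\cdot\mathbb E\psi^{-1}\le e^{\ell\varepsilon^2}$. By Cauchy–Schwarz,
$$\tfrac14\le(1-q)^2\le\mathbb E[(1-b)\psi]\;\mathbb E\psi^{-1}\le d\,\mathbb E\psi^{-1},$$
and the claim follows. Hence $2q(1-q)\le2(d+\mathbb E\psi)\le10e^{\ell\varepsilon^2}d$. Integrating over $u$ and $v$ proves (3).

If $n\le4m$ we are done, because $m\varepsilon^2$ is a constant. Otherwise, for $\ell>4m$ the triangle inequality gives $\rho_\ell\le\rho_{4m}+2\sum_{4m<i\le\ell}s_i$. By (1), $s_i\le\mathcal E_{i-1}+e^2\mathcal E_i$. By (2), $\Pr[K\ge i]\le\min(\pi_{i-1},2\pi_i)$ for $i>4m$. Therefore
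$$T\le2\sum_{\ell\le4m}\pi_\ell\rho_\ell+2\sum_{i>4m}\Pr[K\ge i]\,s_i\le\big(20e^{4m\varepsilon^2}+2+4e^2\big)\operatorname{err}(A,P).\qquad∎$$

In the rest of this appendix, $n>2m$. We use only that $\theta:[0,1]^n\to[-R,R]$ is symmetric and nondecreasing in each coordinate.

### B.2 A stable surrogate

**Lemma 4.** *There are functions $\bar\theta$ and $\chi\ge0$ on $[0,1]^n$ with $\mathbb E\chi(x)\le2T$ such that*
$$|\bar\theta(z)-\theta(z)|\le\tfrac32\chi(z),\qquad|\bar\theta(z')-\bar\theta(z)|\le12\eta\,\chi(z)$$
*whenever $z$ and $z'$ differ in one coordinate.*

*Proof.* Form $z^*$ by keeping the central coordinates of $z$, or the first $n-m$ of them if there are more, and filling the other positions with fresh tail draws. Let $\chi(z)=\mathbb E|\theta(z^*)-\theta(z)|$.

*Bounding the mean of $\chi$.* We claim that $s_\ell\le\rho_\ell$. Fix a threshold $v$ and all coordinates of $V_\ell$ but the $\ell$th. Then $b=\mathbf 1\{\theta>v\}$ is nondecreasing in that coordinate. Let $q=\mathbb E\,b(y_\ell)$.

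- If $b=0$ on the center, then $b=0$ on the lower tail. So $q\le1/2$ and $\Pr[b(u_\ell)\ne b(y_\ell)]=q\le2q(1-q)$.
- If $b=1$ on the center, the same bound holds by symmetry.
- Otherwise $q=1/2$, and the disagreement probability is $1/2=2q(1-q)$.

Average over $y_1,\dots,y_{\ell-1}$ using the concavity of $2q(1-q)$, and then integrate over $u$ and $v$. This proves the claim.

Given $K=\ell$, the pair $(x,x^*)$ is distributed as $(V_\ell,V'_{\max(\ell,m)})$, up to ordering. By (2),
$$\mathbb E\chi(x)\le T+\sum_{i\le m}\Pr[K<i]\,s_i\le2T.$$

*Stability.* Let $\psi_v(z)=\Pr[\theta(z^*)>v]$. Changing one coordinate of $z$ changes the kept multiset by at most one insertion and one deletion. If it changes, both versions of $z^*$ consist of a common kept part, $\ell\ge m$ fresh tail draws, and one further point. That point is either central or a fresh tail draw.

By monotonicity, both values of $\psi_v$ lie between those obtained by drawing the further point from the lower tail and from the upper tail. These two experiments differ only in the law of the number of upper-tail points, which is $\operatorname{Bin}(\ell,1/2)$ or $1+\operatorname{Bin}(\ell,1/2)$. Their total variation distance is the largest binomial probability, at most $\ell^{-1/2}\le\eta$. Hence $|\psi_v(z')-\psi_v(z)|\le\eta$.

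*The surrogate.* Let $\varphi(\psi)=\operatorname{clip}(3\psi-1,[0,1])$ and $\bar\theta=-R+\int_{-R}^R\varphi(\psi_v)\,dv$. For $b\in\{0,1\}$ and $|\psi'-\psi|\le\eta$,
$$|\varphi(\psi)-b|\le\tfrac32|\psi-b|,\qquad|\varphi(\psi')-\varphi(\psi)|\le3\eta\,\mathbf 1\{\tfrac14\le\psi\le\tfrac34\}\le12\eta|\psi-b|.$$
Take $b=\mathbf 1\{\theta(z)>v\}$ and integrate over $v$. ∎

### B.3 Sweeps

Lemma 4 bounds the change in $\theta$ along any random path that does not visit any region too often. We now build such paths. All densities are with respect to Lebesgue measure on $[0,1]^n$.

Cut the left half $[p,1/2]$ into *blocks* $[2^sp,\min(2^{s+1}p,1/2)]$ for $s=0,1,\dots$. Cut the right half $[1/2,1-p]$ into their mirror images. Each block $[t_0,t_1]$ satisfies $t_1\le2t_0$ and $1-t_1\ge(1-t_0)/2$.

A *sweep* of one half has a parameter $\sigma\in\{1,-3\}$ and treats the blocks in order of increasing $s$. For block $s$, it draws an independent offset $\xi$ uniformly from $[0,2^s/\eta]$ and sets
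$$g(t)=nt+\sigma\eta n\,r(t)+\xi.$$
On the block, $\xi\le\eta n\,r(t)$. A state $z$ *violates* the block if $N_z(t)\ge g(t)$ for some $t$ in it. Let $\tau(z)$ be the first such $t$, and put $\tau(z)=t_1$ if there is none.

While the block is violated, the sweep makes a *move*. It picks uniformly one of the coordinates that are at most $\tau(z)$ and redraws it uniformly from $(\tau(z),1]$.

Moves never increase $N_z$. Each move carries a coordinate beyond $t_1$ with probability at least $1/2$, so the sweep ends almost surely. Once a block is finished, we have $N_z\le G_+$ on it if $\sigma=1$, and $N_z\le G_-$ on it if $\sigma=-3$.

**Lemma 5.** *Let $\lambda=1$ if $\sigma=1$, and $\lambda=e^{-9\eta}$ if $\sigma=-3$. Let $z^{(0)},\dots,z^{(M)}$ be the states of a sweep, where $z^{(0)}$ has density at most $a$. Then the measures*
$$\mathbb E\big[\lambda^M\mathbf 1\{z^{(M)}\in\cdot\}\big]\qquad\text{and}\qquad\eta\;\mathbb E\sum_{i<M}\lambda^i\,\mathbf 1\{z^{(i)}\in\cdot\}$$
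*have densities at most $Ca$.*

*Proof. One move.* Fix a block and its offset, and let
$$\Lambda=\sup_{t\in[t_0,t_1]}\frac{t\,(n-g(t)+1)}{(1-t)\,g(t)}.$$
Recall that $n\,r(t)\ge\eta^{-2}$. For $\sigma=1$, this gives $\Lambda\le1/(1+\eta)$ on the left half and $\Lambda\le1-\eta+\eta^2$ on the right half. For $\sigma=-3$, it gives $\Lambda\le(1+4\eta)/(1-3\eta)\le e^{8\eta}$. In all cases, $\lambda\Lambda\le1-\eta/2$.

Apply one move to the measure that has density $\tau(z)$ on the violating states. We claim that the image has density at most $\Lambda\tau(z')$ at every $z'$. That density equals
$$\int_0^1\sum_{i=1}^n\frac{\tau(z)\,\mathbf 1\{z\text{ violates the block},\ y\le\tau(z)<z_i'\}}{N_z(\tau(z))\,(1-\tau(z))}\,dy,$$
where $z$ is $z'$ with its $i$th coordinate set to $y$.

Fix $y$. For each contributing $i$, we have $N_z(t)=N_{z'}(t)+\mathbf 1\{y\le t\}$ for all $t\le\tau(z)$. So $\tau(z)$ is the first point of the block at which the right-hand side reaches $g$, and it does not depend on $i$. Neither does $\ell=N_z(\tau(z))$, which is at least $g(\tau(z))$. Only $n-\ell+1$ coordinates of $z'$ exceed $\tau(z)$, so the sum is at most $\Lambda$. The sum vanishes for $y>\tau(z')$, because $N_{z'}\le N_z$ implies $\tau(z)\le\tau(z')$. This proves the claim.

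*One block.* From now on, weight each state by $\lambda$ to the power of the number of moves made so far. Suppose that a measure of density at most $a'$, independent of the block's offset, enters block $s$. Since $1\le\tau/t_0\le2$, the claim bounds the density after $i$ moves in the block by $2a'(1-\eta/2)^i$. For every offset, these densities sum to at most $4a'/\eta$.

If the block ends at $z'$ after at least one move, then $\max_t(N_{z'}(t)-g(t))\in[-1,0)$. For fixed $z'$, this confines $\xi$ to an interval of length one, which has probability at most $\eta2^{-s}$. After averaging over $\xi$, these exit states have density at most $4\cdot2^{-s}a'$.

*All blocks.* Call the initial measure a *source*. For each block, also call the measure of its exit states after at least one move a source. The measure entering a block is at most the sum of the earlier sources. By induction, the density bounds of all the sources sum to at most
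$$a\prod_{s\ge0}(1+4\cdot2^{-s})\le e^8a.$$
This bounds the first measure in the lemma.

For the second, charge each move to the most recent source. Fix a source and the offsets of all later blocks, which are independent of it. A move charged to this source and made in block $s$ starts from a state whose first violated later block is $s$, since moves create no violations. These sets of states are disjoint for different $s$. So a source of density at most $a'$ accounts for total density at most $4a'/\eta$, over all blocks together. Summing over the sources finishes the proof. ∎

### B.4 Proof of Lemma 3

When $D\sim P^n$, the labels form a uniform $x\in[0,1]^n$, and $\theta(x)=\theta(D)$ almost surely. Fix $j\ge0$. Starting from $x$, perform the following steps with fresh randomness.

1. Sweep the left half and then the right half with $\sigma=1$. Afterwards the counting function is at most $\min(N_x,G_+)$ on $[p,1-p]$.
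2. Sweep the left half and then the right half with $\sigma=-3$. Cut each of these sweeps off after $J$ moves, where $J$ is drawn afresh and uniformly from $\{32j,\dots,32j+1/\eta-1\}$.

Let $z$ be the final state.

*The path passes $x^j$.* During a sweep of step 2, call a point $t$ of the current half *open* if the current count at $t$ exceeds $G_-(t)$. Open points lie in later blocks, or in the current block at or after $\tau$. Call a move *good* if it lowers the count at every open point.

In the left half, a move is good if it lands beyond $1/2$, which has probability at least $1/2$. In the right half, let $t^*$ be the infimum of the open points, if there are any. The count at $t^*$ is at least $n/4$. So the move picks a coordinate at most $t^*$ with probability at least $1/4$. Independently, it lands beyond the current block with probability at least $1/2$. In both halves, each move is good with conditional probability at least $1/8$.

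The expected number of moves until the sweep ends or has made $j$ good moves is therefore at most $8j$. By Markov's inequality, each cutoff comes too early with probability at most $1/4$. Given $x$, we thus have with probability at least $1/2$
$$N_z\le\max\big(\min(N_x,G_+)-j,\ G_-\big)\le N^j\quad\text{on }[p,1-p].$$

Let $z^\flat$ be $z$ with its points in each tail replaced by an initial segment, of the same length, of the algorithm's list for that tail. On the event above, $z^\flat$ dominates $x^j$. The sweeps are independent of the lists, so
$$\mathbb E(\theta_j-\theta(x))_+\le2\,\mathbb E|\theta(z^\flat)-\theta(x)|.\tag{4}$$

*The path is cheap.* Apply Lemma 5 to the four sweeps in turn. In step 2, removing the weights $\lambda^i$ costs a factor of at most $e^{9+288\eta j}$ per sweep. The cutoff takes each value with probability $\eta$, so the second measure in Lemma 5 controls the state at which a sweep is cut off.

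Put $W=Ce^{576\eta j}$. It follows that $z$ has density at most $W$. The states from which moves are made have total density at most $W/\eta$.

The pairs $(x^\flat,x^\sharp)$ and $(x,x^\sharp)$ have the same law up to ordering, so $\mathbb E|\theta(x^\flat)-\theta(x)|\le2T$. Hence $\mathbb E|\theta(z^\flat)-\theta(z)|\le2WT$. Applying Lemma 4 at both ends of the path and to each move gives
$$\mathbb E|\theta(z)-\theta(x)|\le3T+3WT+12\eta\cdot\frac W\eta\cdot2T.$$
Since $576\eta<\varepsilon/16$, inequality (4) yields $\mathbb E(\theta_j-\theta(x))_+\le Ce^{\varepsilon j/16}T$.

*The other direction.* Apply this bound to the function $z\mapsto-\theta(\mathbf 1-z)$, which has the same $T$. The reflection of $x^{-j}$ is the $j$th dataset built from $\mathbf 1-x$ and the reflected lists, except that the edges of the band are rounded up. Rounding up only lowers that dataset. Hence $\mathbb E(\theta(x)-\theta_{-j})_+\le Ce^{\varepsilon j/16}T$. Finally,
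$$|\theta_{\pm j}-\theta(x)|\le(\theta_j-\theta(x))_++(\theta(x)-\theta_{-j})_+.\qquad∎$$

## C Proofs for mean estimation

*Proof of Theorem 3, part 1.* Let $\Delta(t)=Q(1-t)-Q(t)$, and let $\bar\Delta$ be its average over $[0,\kappa/n]$. For $q=Q(1-\kappa/n)$, the sum of the $\kappa$ largest records is at most $\kappa q+\sum_{y\in D}(y-q)_+$. The expectation of this bound is $n\int_{1-\kappa/n}^1Q$. The symmetric bound for the smallest records gives
$$\mathbb E\,\omega_\kappa(D)\le\frac{\kappa\bar\Delta}{n-\kappa}\le\frac{2\kappa\bar\Delta}{n}.$$

Let $\mathcal I=\{i:r(x_i)\le\kappa/n\}$. Obtain $x^\circ$ by replacing each $x_i$ with $i\in\mathcal I$ by $1-x_i$, independently with probability $1/2$. Since $\kappa/n\le p$, the pairs $(x^\circ,x^\sharp)$ and $(x,x^\sharp)$ have the same law. Khintchine's inequality and Cauchy–Schwarz then give
$$2T\ge\mathbb E|\theta(x)-\theta(x^\circ)|\ge\frac cn\,\mathbb E\Big(\sum_{i\in\mathcal I}\Delta(r(x_i))^2\Big)^{1/2}\ge\frac{c\,\bar\Delta}{n}\,\mathbb E\sqrt{|\mathcal I|}.$$
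The size $|\mathcal I|$ is binomial with mean $2\kappa\ge2$, so $\mathbb E\sqrt{|\mathcal I|}\ge c\sqrt\kappa$. Thus $\mathbb E\,\omega_\kappa\le C\sqrt\kappa\,T$, and Lemma 2 completes the proof.

*Part 2.* Let $P_0$ be the point mass at $0$. Let $P_1$ put mass $k/n$ on $R$ and the rest on $0$. Constant algorithms show that $B(P_0,\varepsilon)=0$ and $B(P_1,\varepsilon)\le R\sqrt k/n$.

By Chebyshev's inequality, a sample from $P_1$ has between $k/2$ and $3k/2$ nonzero records with probability at least $1/2$. Comparing such a sample with the all-zero dataset in (1) gives
$$\frac{\alpha R\sqrt k}{n}+2\beta\ge\operatorname{err}(A,P_0)+\operatorname{err}(A,P_1)\ge\frac{Rk}{4e^3n}.$$
For $\beta\le Rk/(400n)$, this forces $\alpha\ge\sqrt k/140$. ∎
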